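# The Price of View Consistency: Tight Stability and PAC-Bayes Bounds for Multi-view Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Yu, Shawe-Taylor and Mao argued that penalizing disagreement between two views makes a learner more stable and its PAC-Bayes bound smaller. We show that, in the worst case, agreement has a cost, and we determine it. Consider distributions on the unit ball of $\mathbb R^n$ for which a linear classifier of norm at most $B$ has margin one and equal outputs on both views. Require small constant hinge risk and mean squared disagreement at most $\epsilon$. Over all algorithms, posteriors and distribution-dependent priors, the minimax expected KL term on $m$ examples is
$$\Theta\Big(\frac{B^2}{m\epsilon}\min\Big\{n,\frac{B^2}{\epsilon}\Big\}\Big).$$
This holds for $n\ge3$, $B\ge4$ and small $\epsilon$, once $m$ exceeds a constant multiple of $B^2/\epsilon$, which is the order needed for learning. We also find the order of the stability coefficient of the multi-view support vector machine for all parameter values. The published upper bound on this coefficient and the two generalization bounds deduced from it are false. We prove a dimension-free replacement.

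*Key words:* Multi-view Learning, PAC-Bayes Analysis, Stability, Lower Bounds

## 1. Introduction

Many objects are observed through two channels, such as the sound and the frames of a video. Multi-view algorithms train a predictor on each channel and encourage the two predictors to agree [2, 3]. Agreement rules out many hypotheses, so it is natural to expect better generalization guarantees.

PAC-Bayes theory measures the complexity of a learner by the Kullback-Leibler (KL) divergence from its posterior to a prior. Sun et al. [4] built view agreement into the prior. Rivasplata et al. [5] centered the prior at the expected output of the algorithm and controlled the divergence through stability. Sun et al. [1] combined the two ideas. Their bound for the multi-view support vector machine (MvSVM) decreases as the agreement penalty grows.

However, the set of hypotheses on which the views agree is unknown. A supervised learner must estimate it from the training sample, and the KL term charges for that estimate. We compute this charge, which limits how far any bound of this kind can be improved. Our contributions are the following.

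- For large-margin distributions with compatible views, we determine the minimax expected KL term of accurate, view-consistent linear learners, up to absolute constants (Theorem 2). On the same class, the usual route through the stability coefficient loses a factor of order $B^2/\epsilon$ for every deterministic learner (Theorem 3).
- The view-consistency prior of [1] attains the minimax value for $n\ge B^2$ when paired with a suitable anisotropic posterior (Theorem 4). For the unit-variance posterior of [1] and $n\ge B^2$, order $B^2/\epsilon$ unlabeled examples are necessary and sufficient to remove the dependence on $\epsilon$ (Theorems 3 and 5).
- We determine the stability coefficient of the MvSVM within a factor of eight (Theorem 6). Theorem 9 and Corollaries 3 and 4 of [1] are false.
- We give a corrected PAC-Bayes bound for the MvSVM (Theorem 7). At fixed confidence, its complexity term is attained by the actual generalization gap, provided that term is at most one and the ratio of the two penalties is at least $m^{-1/2}$ (Theorem 8).

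Section 2 fixes notation and reviews earlier work. Section 3 treats general algorithms and Section 4 treats the MvSVM. Section 5 gives two explicit examples, and Section 6 concludes. Longer derivations are in the appendices. Constants have not been optimized.

## 2. Preliminary Work

### 2.1. Multi-view Learning

An example is $z=(x,y)$, with $y\in\{-1,1\}$, $x=(x^{(1)},x^{(2)})\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $\|x\|\le1$. Here $n_1,n_2\ge1$ and $n=n_1+n_2$. Put $\tilde x=(x^{(1)},-x^{(2)})$, so that $w^\top\tilde x$ is the difference between the outputs of $w$ on the two views. The hinge loss is $\ell(w,z)=(1-yw^\top x)_+$.

The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from $\mathcal D$. The MvSVM returns the minimizer $u$ of
$$J_S(w)=\tfrac12\|w\|^2+\sum_{i=1}^m f_i(w),\qquad f_i(w)=c\,\ell(w,z_i)+\tfrac\rho2(w^\top\tilde x_i)^2, \tag{1}$$
where $c>0$ and $\rho\ge0$. This is the objective [1, Eq. (32)] divided by $2\lambda_1$, with $c=1/(4m\lambda_1)$ and $\rho=\lambda_2/\lambda_1$. Throughout,
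$$r=\min\{cm,\sqrt{cm}\},\qquad \nu=c\sqrt m+r\sqrt\rho,\qquad \hat A=I+\rho\sum_{i=1}^m\tilde x_i\tilde x_i^\top,\qquad A=\mathbb E\hat A,$$
and $\|w\|_A^2=w^\top Aw$.

### 2.2. Stability-Based PAC-Bayes Bounds

For a posterior $Q$, let $E_{Q,S}$ and $E_{Q,\mathcal D}$ be its average empirical and true classification errors. Let $\mathrm{KL}_+(q\|p)$ be the binary KL divergence if $p>q$, and zero otherwise.

**Theorem 1** (Langford [6, Theorem 5.1]). *For any $\mathcal D$, any prior $P$ independent of $S$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{KL}_+(E_{Q,S}\|E_{Q,\mathcal D})\le\frac{\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta}{m}.$$

The stability coefficient $\beta_m$ of a deterministic algorithm is the supremum of the distance between its weight vectors on samples that differ in one example. For Gaussian posteriors of covariance $\sigma^2I$, the bounds [5, Theorem 2] and [1, Theorem 8] replace the KL term by
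$$\frac{m\beta_m^2}{2\sigma^2}\Big(1+\sqrt{\tfrac12\ln\tfrac2\delta}\Big)^2. \tag{2}$$
For the MvSVM on the unit ball, [1, Theorem 9] asserts
$$\beta_m\le\frac1{2m(\lambda_1+\lambda_2)}. \tag{3}$$

### 2.3. Other Related Bounds

Rosenberg and Bartlett [7] showed that co-regularization on fixed unlabeled points reduces Rademacher complexity. Wang [8] applied stability for smooth losses to a population agreement penalty. These results are upper bounds for particular methods.

The expected KL term under the best distribution-dependent prior is the mutual information between sample and output. Livni [9] bounded it from below in stochastic convex optimization. Feldman et al. [10] obtained trade-offs with the sample size for cluster identification, and [11] obtains tight trade-offs for problems including principal component analysis. In those works, the information is needed for the prediction or estimation task itself. In our hard instances, one fixed vector predicts every label, and the whole cost comes from agreement.

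We borrow several techniques. The lower bound uses fingerprinting by integration by parts [12], and the use of fingerprinting for mutual information follows [9]. Our instances consist of rare examples with unbounded scores, which requires a truncation argument. The upper bounds use strong convexity as in [13], self-bounding of smooth losses as in [14], leave-one-out information [15], strongly log-concave posteriors as in [16], and leverage identities as in [17].

## 3. Optimal PAC-Bayes Bounds for Multi-view Algorithms

**Definition 1.** A distribution is *$B$-compatible* if some $u^\circ$ with $\|u^\circ\|\le B$ satisfies $yu^{\circ\top}x\ge1$ and $u^{\circ\top}\tilde x=0$ almost surely. A possibly randomized algorithm with output $W\in\mathbb R^n$ is *$\epsilon$-consistent* if, for every $B$-compatible distribution and a fresh example $z$,
$$\mathbb E\,\ell(W,z)\le\tfrac1{10},\qquad \mathbb E(W^\top\tilde x)^2\le\epsilon.$$

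The first condition prevents an algorithm from obtaining agreement by shrinking its output.

Let the posterior $Q$ be the law of $W+\sigma G$ given the data, where $G\sim\mathcal N(0,I)$ is independent. Taking $\sigma=0$ allows an arbitrary posterior whose draws are $\epsilon$-consistent. Taking a deterministic algorithm and $\sigma>0$ gives the posteriors of [1, 5]. Define
$$\mathcal C=\inf_{\epsilon\text{-consistent algorithms}}\ \sup_{B\text{-compatible }\mathcal D}\ \inf_P\ \mathbb E\,\mathrm{KL}(Q\|P).$$
Whenever $B$ and $\epsilon$ appear, we assume
$$n\ge3,\qquad B\ge4,\qquad 0<\epsilon\le2^{-10},\qquad 0\le\sigma\le B/2, \tag{4}$$
and we put
$$\Gamma=\frac{B^2}{m\epsilon}\min\Big\{n,\frac{B^2}{\epsilon+\sigma^2}\Big\}.$$

**Theorem 2.** *Assume (4). If $m<2^{-17}B^2/\epsilon$, no $\epsilon$-consistent algorithm exists. If $m\ge2^8B^2/\epsilon$, then*
$$2^{-39}\,\Gamma\le\mathcal C\le2^{10}\,\Gamma.$$

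The upper bound is derived in Appendix C. The other assertions follow from the next theorem.

### 3.1. The Lower Bound for All Algorithms and Priors

The lower bound survives when the prior is also given some data.

**Theorem 3.** *Assume (4). Let an $\epsilon$-consistent algorithm receive $S$ and $N\le2^{-19}B^2/\epsilon$ further independent examples. Let the prior $P$ depend arbitrarily on $\mathcal D$ and on these $N$ examples.*

*(a) We have $m\ge2^{-17}B^2/\epsilon$ and $\sup_{\mathcal D}\mathbb E\,\mathrm{KL}(Q\|P)\ge2^{-39}\Gamma$. The supremum may be restricted to $B$-compatible distributions whose views are conditionally independent given the label.*

*(b) If the algorithm is deterministic and $N=0$, then $\beta_m\ge2^{-14}B^3/(m\epsilon)$.*

The derivation is in Appendix B. Part (a) also limits high-probability statements. If one prior gives $\mathrm{KL}(Q\|P)\le K\ln(e/\delta)$ with probability $1-\delta$ for every $\delta$, then $\mathbb E\,\mathrm{KL}(Q\|P)\le2K$.

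For the upper bounds, we take $m\ge2^8B^2/\epsilon$ and tune the MvSVM by
$$c=16B^2/m,\qquad \rho=16B^2/(m\epsilon). \tag{5}$$
Appendix C shows that this MvSVM is $\epsilon$-consistent, and by Theorem 6 it attains the order in part (b). Its expected KL term under an isotropic prior is $O(B^4/(m\epsilon\sigma^2))$. In contrast, part (b) forces the expression (2) to be $\Omega(B^6/(m\epsilon^2\sigma^2))$ for every deterministic $\epsilon$-consistent algorithm. Hence no better estimate of $\beta_m$, and no change of algorithm, makes (2) optimal.

### 3.2. The Bound with the View-Consistency Prior

The prior proposed in [1, Eq. (23)], with $\sigma_1^2=\tau^2$ and $\sigma_2^2=\tau^2/(\rho m)$, is $\mathcal N(\mathbb Eu,\tau^2A^{-1})$. In [1] it is paired with an isotropic posterior. We pair it with its empirical counterpart.

**Theorem 4.** *Let $n_{\rm eff}=\operatorname{tr}(I-A^{-1})$. For any $\mathcal D$ and any $c,\rho,\tau>0$,*
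$$\mathbb E\,\mathrm{KL}\big(\mathcal N(u,\tau^2\hat A^{-1})\,\big\|\,\mathcal N(\mathbb Eu,\tau^2A^{-1})\big)\le\frac{\rho\,n_{\rm eff}}2+\frac{(1+2\sqrt\rho)^2\nu^2}{2\tau^2}.$$
*Suppose in addition that (4) and (5) hold, with $\sigma=0$, $m\ge2^8B^2/\epsilon$ and $n\ge B^2$. For $\tau^2=2^{-12}\max\{B^2/n,\epsilon\}$, a draw from this posterior is $\epsilon$-consistent and the right-hand side is $O(\Gamma)$.*

Thus, in this range, the prior of [1] is minimax optimal up to a constant.

### 3.3. The Bound with Unlabeled Examples

The restriction on $N$ in Theorem 3 has the right order.

**Theorem 5.** *Assume (4), $\sigma>0$ and $m\ge2^9B^2$. Let $U$ consist of $N\ge16B^2/\epsilon$ independent unlabeled examples. In (1), sum the agreement penalty over $U$ instead of $S$, and take $c=16B^2/m$ and $\rho=16B^2/(N\epsilon)$. The minimizer $u$ is $\epsilon$-consistent, and*
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(u,\sigma^2I)\,\big\|\,\mathcal N(\mathbb E[u\mid U],\sigma^2I)\big)\le\frac{128B^4}{m\sigma^2}.$$

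Take $\sigma=1$ and $n\ge B^2$. When $N\le2^{-19}B^2/\epsilon$, the worst-case KL term is $\Omega(B^4/(m\epsilon))$. When $N\ge16B^2/\epsilon$, it can be made $O(B^4/m)$. Theorems 4 and 5 are derived in Appendix D.

## 4. The Stability Coefficient of the MvSVM

Let $u^{-i}$ minimize $J_S-f_i$. The following lemma, proved in Appendix A, controls both the largest influence of an example and the total influence of all examples.

**Lemma 1.** *(a) For every sample,*
$$\|u\|_{\hat A}\le r,\qquad \|u-u^{-i}\|\le c+\rho|u^\top\tilde x_i|,\qquad \sum_i\|u-u^{-i}\|^2\le\nu^2.$$
*(b) For every $\mathcal D$ there are a vector $u_*$ and a vector-valued function $\xi$, neither depending on $S$, such that $\|\xi\|\le c+\rho r$, $m\mathbb E\|\xi(z)\|^2\le\nu^2$, and*
$$\|u-u_*\|_{\hat A}\le\Big\|\sum_i(\xi(z_i)-\mathbb E\xi)\Big\|.$$
*In particular, $\mathbb E\|u-\mathbb Eu\|^2\le\mathbb E\|u-u_*\|_{\hat A}^2\le\nu^2$.*

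We will also use the optimality condition that characterizes $u$:
$$\hat Au=c\sum_i\alpha_iy_ix_i. \tag{6}$$
Here $\alpha_i\in[0,1]$, with $\alpha_i=1$ if $y_iu^\top x_i<1$ and $\alpha_i=0$ if $y_iu^\top x_i>1$.

**Theorem 6.** *For all $m\ge1$, $c>0$ and $\rho\ge0$, the MvSVM satisfies*
$$\tfrac14\min\{r,\ c+\rho r\}\le\beta_m\le2\min\{r,\ c+\rho r\}.$$

*Proof.* Two samples that differ at position $i$ have the same $u^{-i}$, so Lemma 1(a) gives the upper bound.

For the lower bound, take unit vectors $e_0$ and $e_0'$ in the first and second views. Put $e=(e_0+e_0')/\sqrt2$ and $a=r/(cm)\le1$. On $m$ copies of $(ae,+1)$, the vector $u=re$ has margin $ar\le1$ and satisfies (6) with every $\alpha_i=1$.

Replace the last example by $(e_0,-1)$. Let $u'$ be the new solution and $w=u'^\top e_0$. Since $\tilde e\perp e$, the inner product of (6) with $e$ gives
$$u'^\top e+\rho w/\sqrt2\le r-c\alpha_m/\sqrt2.$$
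If $w\le r/(2\sqrt2)$, then $\|u-u'\|\ge r/\sqrt2-w\ge r/4$. Otherwise the new example has negative margin, so $\alpha_m=1$ and
$$\|u-u'\|\ge r-u'^\top e\ge(c+\rho w)/\sqrt2\ge(c+\rho r)/4.\qquad\square$$

To obtain a good PAC-Bayes bound, we use the total influence $\nu^2$ in place of $m\beta_m^2$.

**Theorem 7.** *Let $Q=\mathcal N(u,\sigma^2I)$ with $\sigma>0$. For any $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{KL}_+(E_{Q,S}\|E_{Q,\mathcal D})\le\frac{\min\{r^2,\ 5\nu^2\ln\frac4\delta\}}{2m\sigma^2}+\frac1m\ln\frac{2(m+1)}\delta.$$

The first term reflects actual overfitting. Let $\Psi(a)=\Phi(a)-\frac12$, where $\Phi$ is the standard normal distribution function.

**Theorem 8.** *Let $m\ge32$, $c,\sigma>0$ and $\rho\ge m^{-1/2}$. In sufficiently high dimension there is a distribution such that, with probability at least $2/5$, the posterior $Q=\mathcal N(u,\sigma^2I)$ satisfies*
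$$E_{Q,\mathcal D}-E_{Q,S}\ge\frac15\,\Psi\Big(\frac{\min\{r,\nu\}}{100\,\sigma\sqrt m}\Big).$$

On this event, Pinsker's inequality gives $\mathrm{KL}_+=\Omega\big(\min\{1,\min\{r,\nu\}^2/(m\sigma^2)\}\big)$. For fixed $\delta<2/5$, this matches the first term of Theorem 7 whenever that term is at most one. The derivations are in Appendices E and F.

### 4.1. Remarks on the Two Penalties

In the parameters of [1], $r=\min\{1/(4\lambda_1),1/(2\sqrt{\lambda_1})\}$, and Theorem 6 reads
$$\beta_m=\Theta\Big(\min\Big\{r,\ \frac1{m\lambda_1}+\frac{\lambda_2}{\lambda_1}\,r\Big\}\Big).$$
This expression is nondecreasing in $\lambda_2$. For fixed $\lambda_1,\lambda_2>0$, it does not tend to zero as $m$ grows. Hence (3) is false, even with one feature per view.

Two steps in the argument for (3) fail. An upper bound on the Bregman divergence of the agreement penalty is substituted where a lower bound is needed. The penalty is also treated as unchanged when an example is replaced, although it depends on that example.

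## 5. Examples

**A violation of the published bounds.** Take $m=1000$, $\lambda_1=1/4000$ and $\lambda_2=1$, so that $c=1$. Use the first distribution of Appendix F with $M=10^8$, and the posterior $\mathcal N(u,I)$. All inputs have norm one. With probability at least $0.99$, the gap is $(1-10^{-5})\Psi(1)>0.34$, so $\mathrm{KL}_+>0.23$.

Now set $\delta=0.05$ and $\sigma=\sigma_1=\sigma_2=1$ in Corollaries 3 and 4 of [1]. The dimension-dependent term of Corollary 3 is nonpositive, because the argument of its logarithm is
$$2^{1/n}-(2^{1/n}-1)\sqrt{\ln(60)/2000}\ge1.$$
Both right-hand sides are then below $0.013$, so both corollaries fail.

**Overfitting caused by the agreement penalty.** Take $c=m^{-1/2}$ and $\sigma=m^{-1/4}$. If $\rho=0$, then $\nu=1$, and Theorem 7 bounds the gap by $O(m^{-1/4})$ at fixed confidence for every distribution. If $\rho=1$, then $\min\{r,\nu\}=\sigma\sqrt m$. For every $m\ge32$, Theorem 8 then gives a distribution on which the gap exceeds a positive absolute constant with probability at least $2/5$.

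## 6. Conclusion

For large-margin distributions with compatible views, we have determined the minimax expected KL term of view-consistent linear learning. The prior of [1] attains it when $n\ge B^2$, while the bound (2) cannot. These are worst-case results, and they leave room for co-regularization to improve accuracy on favorable distributions. We have not determined whether the condition $\rho\ge m^{-1/2}$ can be removed from Theorem 8.

## A. Proof of Lemma 1

(a) The inner product of (6) with $u$ gives $\|u\|_{\hat A}^2\le cm\min\{1,\|u\|\}$. Since $\|u\|\le\|u\|_{\hat A}$, we get $\|u\|_{\hat A}\le r$.

The function $J_S-f_i$ is 1-strongly convex. By (6), it has the subgradient $c\alpha_iy_ix_i-\rho(u^\top\tilde x_i)\tilde x_i$ at $u$. The norm of this subgradient bounds $\|u-u^{-i}\|$. The last claim follows from Minkowski's inequality and $\rho\sum_i(u^\top\tilde x_i)^2\le r^2$.

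(b) Let $u_*$ minimize $\mathbb EJ_S$. For an integrable Lipschitz convex integrand, each subgradient of the expectation is the expectation of a measurable selection of subgradients [18]. Hence $Au_*=cm\,\mathbb E[\alpha(z)yx]$, with $\alpha(z)$ as in (6). As in part (a), $\|u_*\|_A\le r$. Define
$$\xi(z)=\rho(u_*^\top\tilde x)\tilde x-c\alpha(z)yx.$$
The two bounds on $\xi$ follow from $\|u_*\|\le r$ and $\rho m\mathbb E(u_*^\top\tilde x)^2\le r^2$.

Since $m\mathbb E\xi=-u_*$, the vector $g=\sum_i(\xi(z_i)-\mathbb E\xi)$ is a subgradient of $J_S$ at $u_*$. The function $J_S-\frac12\|\cdot\|_{\hat A}^2$ is convex, so
$$\|u-u_*\|_{\hat A}^2\le g^\top(u_*-u)\le\|g\|\,\|u-u_*\|_{\hat A}.$$
Finally, $\mathbb E\|g\|^2\le m\mathbb E\|\xi\|^2\le\nu^2$. $\square$

Let $u^{[i]}$ be the solution after $z_i$ is replaced by an independent copy. Part (a), symmetry and the triangle inequality through $u^{-i}$ give
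$$\mathbb E\|u-u^{[i]}\|^2\le4\nu^2/m. \tag{7}$$

## B. Derivation of Theorem 3

**The distributions.** By symmetry assume $n_1\ge n_2$. Then $n_1-1\ge\max\{1,n/4\}$. Put
$$p=\frac{2^{13}\epsilon}{B^2}\le\frac12,\qquad d=\Big\lfloor\min\Big\{n_1-1,\frac1{2p},\frac{B^2}{4\sigma^2}\Big\}\Big\rfloor\ge1,\qquad h=\frac B{2\sqrt d},$$
where the third entry of the minimum is infinite if $\sigma=0$. Then
$$dp\le\tfrac12,\qquad h\ge\sigma,\qquad d\ge2^{-15}\min\{n,B^2/(\epsilon+\sigma^2)\}. \tag{8}$$

Choose orthonormal vectors $e_0,\dots,e_d$ in the first view and a unit vector $e_0'$ in the second. For $\theta\in[-1,1]^d$, let $s_j\in\{-1,1\}$ be the sign of $\theta_j$, chosen arbitrarily at zero. Define
$$v_0=\frac{e_0+e_0'}B,\qquad v_j=v_0+\frac12\Big(s_je_j-\frac{e_0}{\sqrt d}\Big)\quad(1\le j\le d).$$
All these vectors have norm at most one. An example from $\mathcal D_\theta$ is generated as follows.

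1. Draw an index $K$, equal to each $j\in\{1,\dots,d\}$ with probability $p$ and to $0$ otherwise.
2. Given $K$, draw $b\in\{0,1\}$ with mean $\theta_K^2$, where $\theta_0=0$.
3. Draw an independent uniform label $y$. Set $x=yv_K$ if $b=1$, and $x=yv_0$ otherwise.

The vector $u^\circ=\frac B2(e_0+e_0'+d^{-1/2}\sum_js_je_j)$ has norm less than $B$ and outputs exactly $y/2$ on each view. Thus $\mathcal D_\theta$ is $B$-compatible. The second view is a function of $y$, so the views are conditionally independent.

**Step 1: consistency forces correlation with $\theta$.** Fix $\theta$, and write $\mathbb E_\theta$ for expectation under $\mathcal D_\theta$. Put $W_j=W^\top e_j$, $\Delta_j=W^\top\tilde v_j$ and
$$R_j=s_jW_j-W_0/\sqrt d=2(\Delta_j-\Delta_0).$$
The vector $yx$ equals $v_j$ with probability $p\theta_j^2$. It equals $v_0$ with probability at least $\frac12\ge\sum_jp\theta_j^2$. Since $R_j^2\le8\Delta_j^2+8\Delta_0^2$, consistency gives
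$$\sum_j\theta_j^2\,\mathbb E_\theta R_j^2\le8\epsilon/p=(B/32)^2. \tag{9}$$
We have $2W_0/B=W^\top v_0+\Delta_0$. Therefore $\zeta=(1-2W_0/B)_+$ satisfies
$$\mathbb E_\theta\zeta\le\tfrac2{10}+\sqrt{2\epsilon}\le\tfrac14,\qquad s_jW_j\ge h(1-\zeta)-|R_j|. \tag{10}$$

Let $\phi(a)=\mathbb E\operatorname{sign}(a+\sigma G_1)$, with $\operatorname{sign}(0)=0$. This function is odd, nondecreasing, and concave on $[0,\infty)$. By (8), $\phi(h)\ge2/3$. For every $\omega\ge0$,
$$\phi(h(1-\omega))\ge(1-2\omega)\phi(h).$$
Indeed, on $[0,1]$, $[1,2]$ and $[2,\infty)$, the left side is at least $(1-\omega)\phi(h)$, $-\phi(h)$ and $(1-\omega)\phi(h)$, respectively.

Let $\psi_j=\operatorname{sign}(e_j^\top(W+\sigma G))$ and $g_j(\theta)=\mathbb E_\theta\psi_j$. Apply the last inequality with $\omega=\zeta+|R_j|/h$. Using (10), then Cauchy-Schwarz and (9), we get
$$\sum_j\theta_jg_j(\theta)\ge\phi(h)\sum_j|\theta_j|\Big(\frac12-\frac{2\mathbb E_\theta|R_j|}h\Big)\ge\phi(h)\Big(\frac12\sum_j|\theta_j|-\frac d8\Big).$$
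Now let $\theta$ be uniform on $[-1,1]^d$, and let $\mathbb E$ include this average. Then
$$\sum_j\mathbb E[\theta_jg_j(\theta)]\ge d/12. \tag{11}$$

**Step 2: correlation with the examples.** Let $(K_i,b_i)$ be the latent variables of example $i$, where $i\le m$ indexes $S$ and $i>m$ indexes the extra examples. Put
$$T_i=\psi_{K_i}\,\frac{b_i-\theta_{K_i}^2}{\theta_{K_i}},$$
with $T_i=0$ if $\theta_{K_i}=0$.

Fix all coordinates except $\theta_j$. The function $g_j$ is continuous in $\theta_j$, and polynomial on each of $[-1,0]$ and $[0,1]$. Inside either interval, the map from latent variables to examples is fixed. Differentiating the Bernoulli likelihood gives
$$\frac{1-\theta_j^2}2\,\frac{\partial g_j}{\partial\theta_j}=\sum_{i=1}^{m+N}\mathbb E_\theta\big[T_i\mathbf 1\{K_i=j\}\big].$$
Integration by parts has no boundary term, so
$$\sum_j\mathbb E[\theta_jg_j(\theta)]=\sum_{i=1}^{m+N}\mathbb ET_i. \tag{12}$$

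Given $\theta$ and $K_i=j$, the mean of $|T_i|$ is at most $2|\theta_j|$. Hence, for $0<t\le1$,
$$\mathbb E\big[|T_i|\mathbf 1\{|\theta_{K_i}|<t\}\big]\le dpt^2. \tag{13}$$
In particular $\mathbb E|T_i|\le dp$. Since $Np\le1/64$, (11) and (12) imply
$$\sum_{i=1}^m\mathbb ET_i\ge d/16. \tag{14}$$
It follows that $mp\ge1/16$, which is the asserted bound on $m$.

**Step 3: from correlation to divergence.** Set $t=1/(64mp)\le1/4$ and
$$T=\sum_{i=1}^mT_i\mathbf 1\{|\theta_{K_i}|\ge t\}.$$
Fix $\theta$. Consider two joint laws of the latent variables, the examples and the vector whose signs define $\psi$. In the actual law, this vector is drawn from $Q$. In the reference law, it is drawn from $P$. The divergence between the two laws is $\mathbb E_\theta\mathrm{KL}(Q\|P)$.

Under the reference law, $\psi$ is independent of the first $m$ latent pairs. Given $\psi$, the summands of $T$ are therefore independent and centered. They are bounded by $1/t$ in absolute value and have second moment at most $dp$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\ln\mathbb E_{\rm ref}\,e^{tT}\le mdpt^2$. The Donsker-Varadhan inequality gives
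$$\mathbb E_\theta\mathrm{KL}(Q\|P)\ge t\,\mathbb E_\theta T-mdpt^2.$$
Averaging the right side over $\theta$ and using (13) and (14),
$$\sup_\theta\mathbb E_\theta\mathrm{KL}(Q\|P)\ge\frac{td}{16}-mdp(t^3+t^2)\ge\frac{td}{32}=\frac{dB^2}{2^{24}m\epsilon}.$$
Together with (8), this proves part (a).

**Step 4: stability.** Use the same construction with $d=1$, $h=B/2$ and $\theta=\pm1$. By (9) and (10),
$$\mathbb E_\theta[s_1W_1]\ge3B/8-B/32\ge B/4.$$
So the two means of $W_1$ differ by at least $B/2$. If the two samples share their latent variables and labels, they differ in $mp$ positions on average. Thus $mp\,\beta_m\ge B/2$, which proves part (b). $\square$

## C. Derivation of the Upper Bound in Theorem 2

Under (5) we have $\rho\le1/16$, $r=4B$ and $\nu/\sqrt m=\rho(\epsilon+\sqrt\epsilon)\le2\rho\sqrt\epsilon$. Hence
$$4\nu^2/m\le\epsilon/16,\qquad \nu^2\le64\rho B^2. \tag{15}$$
On a $B$-compatible distribution, $J_S(u^\circ)\le B^2/2$ almost surely.

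**A criterion for consistency.** Suppose that a symmetric algorithm has $\mathbb EJ_S(W)\le B^2$. Suppose also that $W$ can be coupled with its output $W^{[1]}$ after resampling $z_1$, so that $\mathbb E\|W-W^{[1]}\|^2\le4\nu^2/m$.

By symmetry, $\mathbb E\ell(W,z_1)\le1/16$ and $\mathbb E(W^\top\tilde x_1)^2\le\epsilon/8$. The example $z_1$ is fresh for $W^{[1]}$. The Lipschitz property of $\ell$, Minkowski's inequality and (15) therefore give
$$\mathbb E\ell(W,z)\le\frac1{16}+\frac{\sqrt\epsilon}4\le\frac9{128},\qquad \mathbb E(W^\top\tilde x)^2\le\Big(\sqrt{\frac\epsilon8}+\frac{\sqrt\epsilon}4\Big)^2\le\frac\epsilon2. \tag{16}$$
By (7), the MvSVM satisfies (16).

**The dimension-free bound.** Let $W$ be $u$ plus independent noise $\mathcal N(0,\frac\epsilon2I)$. The noise adds at most $\sqrt{\epsilon/2}<0.023$ to the hinge risk and at most $\epsilon/2$ to the disagreement. So $W$ is $\epsilon$-consistent. With $P=\mathcal N(\mathbb Eu,(\frac\epsilon2+\sigma^2)I)$, Lemma 1(b) gives
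$$\mathbb E\,\mathrm{KL}(Q\|P)\le\frac{\nu^2}{\epsilon+2\sigma^2}\le\frac{64\rho B^2}{\epsilon+\sigma^2}. \tag{17}$$

**The dimension-dependent bound.** Put $\tau^2=B^2/(2n)$, and draw $W$ from $\pi_S\propto\exp(-J_S/\tau^2)$. Convexity and integration by parts give
$$\mathbb E_{\pi_S}J_S\le J_S(u^\circ)+\mathbb E_{\pi_S}\big[\nabla J_S(W)^\top(W-u^\circ)\big]=J_S(u^\circ)+n\tau^2\le B^2.$$

We use the transportation and logarithmic Sobolev inequalities [19]. If $\mu\propto\exp(-V/\tau^2)$ with $V$ 1-strongly convex, and $\ln(d\pi/d\mu)$ is locally Lipschitz, then
$$\mathcal W_2^2(\pi,\mu)\le2\tau^2\,\mathrm{KL}(\pi\|\mu)\le\tau^4\,\mathbb E_\pi\|\nabla\ln(d\pi/d\mu)\|^2,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

Apply this with $\pi=\pi_S$ and $\mu=\pi^{-i}\propto\exp(-(J_S-f_i)/\tau^2)$. Since $\|\nabla f_i(W)\|\le c+\rho|W^\top\tilde x_i|$ and $\rho\sum_i\mathbb E_{\pi_S}(W^\top\tilde x_i)^2\le2B^2$,
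$$\sum_i\mathcal W_2^2(\pi_S,\pi^{-i})\le2\tau^2\sum_i\mathrm{KL}(\pi_S\|\pi^{-i})\le\big(c\sqrt m+B\sqrt{2\rho}\big)^2\le\nu^2.$$
The triangle inequality through $\pi^{-1}$ gives the coupling required for (16). So $W$ is $\epsilon$-consistent.

Let $P$ be the marginal law of $W+\sigma G$. Data processing, the chain rule and independence of the examples give
$$\mathbb E\,\mathrm{KL}(Q\|P)\le I(S;W)\le\sum_iI\big(z_i;W\mid(z_j)_{j\ne i}\big)\le\sum_i\mathbb E\,\mathrm{KL}(\pi_S\|\pi^{-i})\le\frac{\nu^2}{2\tau^2}\le64\rho n. \tag{18}$$
The smaller of the bounds (17) and (18) equals $2^{10}\Gamma$. $\square$

## D. Derivation of Theorems 4 and 5

**Theorem 4.** Twice the divergence between the two Gaussians is
$$\big[\operatorname{tr}(A\hat A^{-1})-n\big]+\big[\ln\det\hat A-\ln\det A\big]+\|u-\mathbb Eu\|_A^2/\tau^2.$$
The second bracket has nonpositive mean by Jensen's inequality.

For the first bracket, put $q=\tilde x_1^\top\hat A^{-1}\tilde x_1$ and $q'=\tilde x_1^\top(\hat A-\rho\tilde x_1\tilde x_1^\top)^{-1}\tilde x_1\le1$. The Sherman-Morrison formula gives $q'=(1+\rho q')q\le(1+\rho)q$. By symmetry and Jensen's inequality,
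$$\rho m\,\mathbb Eq=\mathbb E\operatorname{tr}(I-\hat A^{-1})\le n_{\rm eff}.$$
For a fresh example, monotonicity of the matrix inverse gives
$$\mathbb E\,\tilde x^\top\hat A^{-1}\tilde x\le\mathbb Eq'\le(1+\rho)\mathbb Eq\le\frac{(1+\rho)n_{\rm eff}}{\rho m}. \tag{19}$$
Hence the first bracket has mean $\rho m\,\mathbb E[\tilde x^\top\hat A^{-1}\tilde x-q]\le\rho^2m\,\mathbb Eq\le\rho\,n_{\rm eff}$.

For the last term, $z_i$ is fresh for $u^{[i]}$, so
$$\mathbb E\|u-\mathbb Eu\|_A^2\le\mathbb E\|u-u_*\|_A^2=\mathbb E\|u-u_*\|^2+\rho\sum_i\mathbb E\big((u^{[i]}-u_*)^\top\tilde x_i\big)^2.$$
By Minkowski's inequality, Lemma 1(b) and (7), the square root of the right side is at most
$$\big(\mathbb E\|u-u_*\|_{\hat A}^2\big)^{1/2}+\Big(\rho\sum_i\mathbb E\|u^{[i]}-u\|^2\Big)^{1/2}\le(1+2\sqrt\rho)\nu.$$
This proves the inequality in the theorem.

For the second assertion, let $k=\min\{n,B^2/\epsilon\}\ge B^2$, so that $\tau^2=2^{-12}B^2/k$. We have $n_{\rm eff}\le\min\{n,\rho m\}\le16k$. The posterior noise adds at most $\tau\le1/64$ to the hinge risk. By (19), it adds at most $2^{-11}\epsilon$ to the disagreement. Consistency follows from (16), and by (15) the KL bound is $O(\rho k)=O(\Gamma)$. $\square$

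**Theorem 5.** Here $c\le1/32$ and $\rho\le1$. On a $B$-compatible distribution the minimum of the objective is at most $B^2/2$. So the empirical hinge risk is at most $1/32$, and the mean squared disagreement on $U$ is at most $\epsilon/16$.

As in Lemma 1(a), deleting a labeled example moves $u$ by at most $c$. Deleting an unlabeled example $x$ moves it by at most $\rho|u^\top\tilde x|$, whose root mean square is at most $\sqrt\epsilon/4$. The resampling argument for (16) now bounds the hinge risk by $1/32+2c<1/10$, and the disagreement by $(\sqrt\epsilon/4+\sqrt\epsilon/2)^2<\epsilon$.

Finally, the Efron-Stein inequality, applied conditionally on $U$, gives $\mathbb E\|u-\mathbb E[u\mid U]\|^2\le mc^2$. Dividing by $2\sigma^2$ proves the claim. $\square$

## E. Derivation of Theorem 7

Put $L=\ln(4/\delta)$. If $r^2\le5\nu^2L$, apply Theorem 1 with the prior $\mathcal N(0,\sigma^2I)$ and use $\|u\|\le r$.

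Otherwise $5\nu^2L<r^2$. Since $\nu^2\ge\rho r^2$ and $\nu^2\ge c^2m\ge r^2/m$, we have $\rho L<1/5$ and $L<m/5$. Hence $(c+\rho r)\sqrt L\le\nu/\sqrt5$.

We use Bernstein's inequality in Hilbert space, a consequence of [20, Theorem 3.4]. If independent centered vectors have norms at most $M$ and total second moment at most $v$, their sum has norm at most $\sqrt{2vL}+\frac23ML$ with probability at least $1-2e^{-L}$.

By Lemma 1(b), we may take $M=2(c+\rho r)$ and $v=\nu^2$. With probability at least $1-\delta/2$,
$$\|u-u_*\|\le\Big(\sqrt2+\frac4{3\sqrt5}\Big)\nu\sqrt L\le\nu\sqrt{5L}.$$
Apply Theorem 1 at level $\delta/2$ with the prior $\mathcal N(u_*,\sigma^2I)$, and take a union bound. $\square$

## F. Derivation of Theorem 8

The error of $Q$ on $(x,y)$ is $\frac12-\Psi(yu^\top x/(\sigma\|x\|))$. The gap is therefore the empirical mean of this $\Psi$ term minus its population mean.

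Put $\bar\rho=\min\{\rho,1\}$, $\mu_1=\min\{c,\sqrt c\}$ and $\mu_2=r\sqrt{\bar\rho/m}$. Then
$$\min\{r,\nu\}/\sqrt m\le\mu_1+\mu_2\le2\max\{\mu_1,\mu_2\}.$$
We give one distribution for each of $\mu_1$ and $\mu_2$. Take orthonormal vectors $e_0,\dots,e_M$ in the first view and $e_0',\dots,e_M'$ in the second, with $M$ large. All labels are $+1$. Multiplying $(x,y)$ by a random sign would balance the classes and leave the argument unchanged.

**First distribution, used when $\mu_1\ge\mu_2$.** Let $x=a(e_j+e_j')/\sqrt2$, where $a=\min\{1,c^{-1/2}\}$ and $j$ is uniform on $\{1,\dots,M\}$. The sampled indices are distinct with probability at least $1-m^2/M$.

On that event, $u=c\sum_ix_i$ has margins $ca^2\le1$ and zero disagreement. It therefore satisfies (6) for every $\rho$. The normalized margin is $ca=\mu_1$ on sampled points and zero elsewhere. The gap equals $(1-m/M)\Psi(\mu_1/\sigma)$, which suffices for large $M$.

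**Second distribution, used when $\mu_2>\mu_1$.** Since $\mu_2\le\sqrt c$, this case has $c<1$, and so $c\sqrt m\le r\le\sqrt m$. Put $e=(e_0+e_0')/\sqrt2$, and define positive numbers $a,b,t$ by
$$a=\frac r{2cm},\qquad b^2=\frac{\bar\rho}{4\rho},\qquad t^2=\frac1{16\rho m}.$$
Then $a\le\frac12$, $b^2\le\frac14$, $\rho b^2\le\frac14$ and $t^2\le b^2/4$.

With probability $1/2$, let $x=ae$, and call it an *anchor*. Otherwise draw $j$ uniformly, and choose with equal probability between the two *conflict points*
$$x=-t\tilde e+be_j,\qquad x=t\tilde e+be_j'.$$
A conflict point has the form $x=st\tilde e+bv$ with $s=\pm1$ and $v\in\{e_j,e_j'\}$, and it satisfies $\tilde x=s(te-bv)$.

Let the sample contain $m_0$ anchors and $m_1$ conflict points. The sums below run over the conflict points. Consider the event that $m/2\le m_0\le3m/4$, that $|\sum_is_i|\le3\sqrt m$, and that the indices $j$ are distinct. By Hoeffding's and Chebyshev's inequalities, its probability is at least
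$$\tfrac12-e^{-m/8}-\tfrac1{18}-m^2/M,$$
which is at least $2/5$ for large $M$. We work on this event.

Put $\kappa=\rho/(1+\rho b^2)$. The solution of the linear system (6) with every $\alpha_i=1$ is $u=\eta e+\gamma\tilde e+w\sum_iv_i$, where
$$\eta=\frac{cm_0a+\kappa m_1tcb^2}{1+\kappa m_1t^2},\qquad \gamma=\frac{ct\sum_is_i}{1+\rho m_0a^2},\qquad w=\frac{b(c+\rho t\eta)}{1+\rho b^2}.$$
We have $\kappa m_1t^2\le1/16$ and $\kappa m_1tcb^2\le c\sqrt m/16$. Hence $4r/17\le\eta\le r$. Since $\bar\rho\ge m^{-1/2}$,
$$t|\gamma|\le\frac{3c}{16\rho\sqrt m}\le\frac34cb^2.$$

An anchor has margin $a\eta\in(0,\frac12]$. A sampled conflict point has margin $s_it\gamma+bw$, and
$$\tfrac45\rho b^2t\eta\le s_it\gamma+bw\le\tfrac74cb^2+\rho b^2tr\le\tfrac12.$$
All training margins are below one, so $u$ is indeed the MvSVM solution.

Since $\rho bt=\frac18\sqrt{\bar\rho/m}$ and conflict points have norm at most $b\sqrt{5/4}$, each sampled conflict point has normalized margin at least
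$$\frac45\cdot\frac2{\sqrt5}\cdot\frac18\cdot\frac4{17}\,\mu_2\ge\frac{\mu_2}{50}.$$

It remains to add up the contributions to the gap. Anchors contribute $(m_0/m-\frac12)\Psi(\eta/\sigma)\ge0$. Sampled conflict points contribute at least $\frac14\Psi(\mu_2/(50\sigma))$ to the empirical mean. For an unsampled index $j$, the two conflict points have equal norms and opposite margins, so they cancel in the population mean. The remaining conflict points have probability at most $m/M$. Thus, for large $M$,
$$E_{Q,\mathcal D}-E_{Q,S}\ge\tfrac14\Psi\Big(\frac{\mu_2}{50\sigma}\Big)-\frac mM\ge\tfrac15\Psi\Big(\frac{\mu_2}{50\sigma}\Big).\qquad\square$$
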